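\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\Bal}{\textsc{Balanced}}
\newcommand{\MP}{\textsc{Major-Phantom}}
\newcommand{\mge}{\mathsf{mge}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Analysis of the Balanced Mechanism\\ for Facility Location on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider placing one facility on the real line for strategic agents who belong to public, possibly overlapping groups with nonnegative weights. Guo and Zhou (2026) showed that their \Bal{} mechanism is strategyproof and has approximation ratio $2$ for the maximum weighted total group cost. We give a short, self-contained proof of this theorem in full. We write the objective as a monotone seminorm of the agents' costs and observe that the mechanism uses the same seminorm to weigh sets of agents. Strategyproofness then follows by comparing two sets, and the factor $2$ follows from the triangle inequality. The same argument proves their theorem on the \MP{} mechanism. It also gives, for each monotone norm of the costs, a group-strategyproof $2$-approximation for one facility on the line, where the mechanism depends on the norm.
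\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A planner who chooses the site of a public facility often answers to several communities at once. A site with small total travel distance may still serve one of them badly. Marsh and Schilling~\cite{MS94} discuss an equity objective that addresses this concern: measure the effect of the site on each group, and minimize the \emph{maximum group effect}. When locations are private, the planner also needs a rule under which nobody gains by lying.

Guo and Zhou~\cite{GZ26} solved this problem for deterministic mechanisms that place one facility on the line. In their main theorem, the effect on a group is its weighted total distance to the facility. They show that the \Bal{} mechanism is strategyproof and has approximation ratio $2$, which is the best possible in the worst case. Their analysis moves some agents to the optimal location, integrates the derivative of each group effect on the modified profile, and estimates a ratio separately for the two possible orders of the output and the optimum.

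In this paper, we prove the theorem directly on the given profile. The proof treats all groups at once and bounds the cost by a single chain of three inequalities.

\subsection{Related Work}

Procaccia and Tennenholtz~\cite{PT09} initiated the study of approximation by strategyproof facility location mechanisms, and proved that $2$ is the best deterministic ratio for the maximum cost on the line. The underlying incentive theory is due to Moulin~\cite{Mou80}. \Bal{} is one of his generalized median rules, and the description of such rules by upward-closed families of coalitions is classical; see Barber\`a, Gul and Stacchetti~\cite{BGS93}. Our strategyproofness argument takes this viewpoint, but uses no characterization theorem.

For group objectives, Zhou, Li and Chan~\cite{ZLC22} obtained an upper bound of $3$ and a lower bound of $2$ for the maximum total and maximum average group costs. Aziz et al.~\cite{ACS25} and Li et al.~\cite{LPWZ25} reached the factor $2$ for these two objectives in extended models. We rely on the account of these two papers in~\cite{GZ26} and have not examined their arguments. The only earlier proof we know for arbitrary weights and overlapping groups is that of Guo and Zhou~\cite{GZ26}. In metric voting, it is standard to apply the triangle inequality and then charge the distance between the winner and the optimum to the winner's supporters. We use that idea too. Amanatidis et al.~\cite{AAJV24} use such arguments to obtain distortion $3$ for the maximum average group cost, including for a two-alternative rule that compares the largest proportional support within a group.

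Norm objectives have also been studied. Feigenbaum, Sethuraman and Ye~\cite{FSY17} showed that the median has ratio $2^{1-1/p}$ for the $L_p$ norm on the line. Chan, Lin and Wang~\cite{CLW26} and Hastings~\cite{Has26} proved that the coordinate-wise median is a $2$-approximation in the plane for every monotone \emph{symmetric} norm. These results do not cover the maximum group effect, which is generally not symmetric in the agents. Indeed, the ratio of the median is unbounded as the weights vary~\cite[Appendix~A]{GZ26}.

\paragraph{Roadmap}
Section~\ref{sec:model} sets up the model and explains what is simplified. Section~\ref{sec:total} proves the main theorem, and Section~\ref{sec:max} reuses the proof for the weighted maximum group cost.

\section{Model and Contributions}\label{sec:model}

\subsection{Facility Location Games}

Let $N=\{1,\dots,n\}$ be the set of agents, with $n\ge 2$. Agent $i$ has a private location $x_i\in\R$, and $x=(x_1,\dots,x_n)$ is the \emph{profile}, which need not be sorted. The groups $G_1,\dots,G_m\subseteq N$ and their weights $w_1,\dots,w_m\ge 0$ are public, and groups may overlap. We discard empty groups. We also assume that some weight is positive, since otherwise the objective is identically zero.

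A mechanism $f$ selects a location $f(x)\in\R$ and may use the public data. A facility at $y$ costs agent $i$ the distance $c_i(y)=|x_i-y|$. We write $c(y)=(c_1(y),\dots,c_n(y))$ for the cost vector and $\one_S$ for the indicator vector of $S\subseteq N$. Inequalities between vectors are coordinatewise.

\begin{definition}[Strategyproofness]
A mechanism $f$ is \emph{strategyproof} if $|x_k-f(x)|\le|x_k-f(x')|$ whenever $x$ and $x'$ differ only in coordinate $k$. It is \emph{group-strategyproof} if no coalition has a joint misreport that lowers the cost of some member and raises the cost of none.
\end{definition}

\subsection{Maximum Group Effect}

The \textbf{maximum group effect} of a location $y$ is
\[
\mge(x,y)=\|c(y)\|,
\]
where, for $v\in\R_{\ge0}^n$, the quantity $\|v\|$ is given by one of
\begin{align*}
\|v\|&=\max_j\, w_j\sum_{i\in G_j}v_i &&\text{(weighted total group cost, wTGC)},\\
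\|v\|&=\max_j\, w_j\max_{i\in G_j}v_i &&\text{(weighted maximum group cost, wMGC)}.
\end{align*}
For $u,v\in\R_{\ge0}^n$ and $\lambda\ge0$, both choices satisfy
\begin{equation}\label{eq:norm}
u\le v\ \Rightarrow\ \|u\|\le\|v\|,\qquad
\|u+v\|\le\|u\|+\|v\|,\qquad
\|\lambda v\|=\lambda\|v\|,
\end{equation}
because these properties hold for each group's term and are preserved by taking a maximum.

\begin{definition}[Approximation Ratio]
A mechanism $f$ is a \emph{$\rho$-approximation} if $\|c(f(x))\|\le\rho\,\|c(y)\|$ for every profile $x$ and every $y\in\R$. Its \emph{approximation ratio} is the least $\rho$ that works for all choices of groups and weights.
\end{definition}

\subsection{Our Contribution}

The two mechanisms below and their guarantees are due to Guo and Zhou. Our contribution is the proof.

\paragraph{One Observation for Both Guarantees.}
For wTGC we have $\|\one_S\|=\max_j w_j|S\cap G_j|$, which is exactly the quantity that \Bal{} compares across a candidate location. The mechanism is therefore a median in which a set $S$ has size $\|\one_S\|$. Both guarantees follow from the resulting median property, stated in~\eqref{eq:median} below.

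\paragraph{Comparison with the Earlier Proof.}
Like Guo and Zhou, we bound the optimum from below using the agents on the far side of the output, and bound the excess cost using the remaining agents. We state these two bounds agent by agent, where they hold on every profile. This removes the relocation of agents, the derivatives and integrals, and the second ratio computation.\footnote{In the arXiv version of~\cite{GZ26}, the case in which the output lies to the right of the optimum has a sign slip: the slope $w_j(L_j-R_j)$ of a group effect appears as $w_j(R_j-L_j)$, where $L_j$ and $R_j$ count group members to the left and right. The case is easily repaired using the minimality of the output, which is the second half of~\eqref{eq:median}.} Strategyproofness needs no cases on the position of the agent or of her report. For \MP{}, we also dispense with the formula for the two-agent optimum and the cases on the position of the worst-off agent. Table~\ref{tab:summary} lists what the argument yields.

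\begin{table}[htb]
\centering
\begin{tabular}{@{}llcll@{}}
\toprule
\textbf{Objective} & \textbf{Mechanism} & \textbf{Bound} & \textbf{Here} & \textbf{In~\cite{GZ26}}\\
\midrule
wTGC & \Bal & $2$ & Theorem~\ref{thm:main} & Theorem 3.2\\
wMGC & \MP & $2$ & Theorem~\ref{thm:phantom} & Theorem 3.6\\
Any monotone norm & \Bal{} for that norm & $\le 2$ & Corollary~\ref{cor:norm} & --\\
\bottomrule
\end{tabular}
\caption{Results for one facility on the line.}
\label{tab:summary}
\end{table}

\section{Single-Facility Mechanism Analysis}

\subsection{Weighted Total Group Cost}\label{sec:total}

We start with the wTGC objective and the mechanism designed for it.

\begin{mechanism}[\Bal{}~\cite{GZ26}]
Output the least $t\in\R$ such that
\[
\max_j\, w_j\,|\{i\in G_j: x_i\le t\}|\ \ge\ \max_j\, w_j\,|\{i\in G_j: x_i> t\}|.
\]
\end{mechanism}

Call a set $S\subseteq N$ \emph{heavy} if $\|\one_S\|\ge\|\one_{N\setminus S}\|$. By monotonicity, a superset of a heavy set is heavy. In this language, \Bal{} outputs
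\begin{equation}\label{eq:rule}
f(x)=\min\bigl\{t\in\R:\ \{i:x_i\le t\}\text{ is heavy}\bigr\}.
\end{equation}
The minimum exists: $\emptyset$ is not heavy, $N$ is heavy, and $\{i:x_i\le t\}$ grows only when $t$ reaches an agent's location.

\begin{theorem}[Guo and Zhou~\cite{GZ26}]\label{thm:main}
For one facility on the line, with public, possibly overlapping groups and nonnegative weights that are not all zero, \Bal{} is strategyproof and has approximation ratio $2$ for $\mge$ under wTGC.
\end{theorem}

\begin{proof}
Let $x$ be any profile and $z=f(x)$. For $t$ slightly smaller than $z$ we have $\{i:x_i\le t\}=\{i:x_i<z\}$. Hence~\eqref{eq:rule} gives
\begin{equation}\label{eq:median}
\{i:x_i\le z\}\text{ is heavy},\qquad \{i:x_i<z\}\text{ is not heavy}.
\end{equation}

\textbf{Strategyproofness.}
Take two profiles that differ only in the location of agent $k$ and have different outputs. Name them $x$ and $x'$ so that their outputs satisfy $z<z'$. By~\eqref{eq:median}, the set $\{i:x_i\le z\}$ is heavy and $\{i:x'_i<z'\}$ is not, so the first is not contained in the second. Thus some agent $i$ satisfies
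\begin{equation}\label{eq:cross}
x_i\le z<z'\le x'_i.
\end{equation}
Her location differs in the two profiles, so $i=k$. Whichever of $x_k$ and $x'_k$ is her true location, \eqref{eq:cross} shows that reporting it gives her the nearer output.

\textbf{Approximation Ratio.}
Fix $y\in\R$ and put $d=|y-z|$. Let $A=\{i:x_i\le z\}$ if $y\ge z$, and $A=\{i:x_i\ge z\}$ otherwise. By~\eqref{eq:median}, $\|\one_{N\setminus A}\|\le\|\one_A\|$. Each agent in $A$ has $c_i(y)=c_i(z)+d$, and every agent has $c_i(z)\le c_i(y)+d$. Therefore
\[
c(z)\le c(y)+d\,\one_{N\setminus A}\qquad\text{and}\qquad d\,\one_A\le c(y),
\]
and~\eqref{eq:norm} gives
\begin{equation}\label{eq:chain}
\|c(z)\|\ \le\ \|c(y)\|+d\,\|\one_{N\setminus A}\|\ \le\ \|c(y)\|+d\,\|\one_A\|\ \le\ 2\,\|c(y)\|.
\end{equation}
The factor $2$ is attained with $n$ singleton groups of weight $1$ and $x=(0,1,\dots,1)$. There $z=0$ has value $1$, while $y=\frac12$ has value $\frac12$.
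\end{proof}

Taking $w_j=1$ or $w_j=1/|G_j|$ gives the factor $2$ for the maximum total or maximum average group cost. The matching lower bound for all deterministic strategyproof mechanisms is due to Procaccia and Tennenholtz. We include their argument for completeness.

\begin{proposition}[\cite{PT09}]\label{prop:lower}
Every deterministic strategyproof mechanism for one facility on the line has approximation ratio at least $2$ for $\mge$, under both wTGC and wMGC.
\end{proposition}

\begin{proof}
With $n$ singleton groups of weight $1$, both objectives equal the maximum cost. Let $z$ be the output on $(0,1,\dots,1)$. If $z\notin(0,1)$, its value is at least $1$, against an optimum of $\frac12$. Otherwise consider the profile $(z,1,\dots,1)$. Agent $1$ can obtain cost zero by reporting $0$, so strategyproofness forces the output $z$. Its value is $1-z$, against an optimum of $(1-z)/2$.
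\end{proof}

The incentive argument and the upper bound in Theorem~\ref{thm:main} never refer to the groups, so they prove more.

\begin{corollary}\label{cor:norm}
Let $\|\cdot\|:\R^n_{\ge0}\to\R_{\ge0}$ be any public function that satisfies~\eqref{eq:norm} and $\|\one_N\|>0$, such as a monotone norm. With heavy sets defined by this function, rule~\eqref{eq:rule} is group-strategyproof and is a $2$-approximation for minimizing $\|c(y)\|$ over $y\in\R$.
\end{corollary}

\begin{proof}
The existence of the minimum in~\eqref{eq:rule} and the derivations of~\eqref{eq:median}--\eqref{eq:chain} use only these assumptions. Moreover, the derivation of~\eqref{eq:cross} applies to any two profiles with different outputs. So whenever a joint misreport moves the facility, some agent who changed her report is strictly worse off.
\end{proof}

\subsection{Weighted Maximum Group Cost}\label{sec:max}

Now let $\|\cdot\|$ be the wMGC function, and define heavy sets accordingly. Corollary~\ref{cor:norm} already provides a strategyproof $2$-approximation. Guo and Zhou use a different family of mechanisms for this objective, and the same two steps apply to it.

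\begin{mechanism}[\MP{}~\cite{GZ26}]
Independently of the reports, fix a group $G$ of the largest weight $w_{\max}$, let $q=|G|$, and fix $q-1$ constants, called phantoms. Output the median of the list of $2q-1$ entries consisting of the phantoms and the locations of the members of $G$.
\end{mechanism}

\begin{theorem}[Guo and Zhou~\cite{GZ26}]\label{thm:phantom}
In the setting of Theorem~\ref{thm:main}, every \MP{} mechanism is strategyproof and has approximation ratio $2$ for $\mge$ under wMGC.
\end{theorem}

\begin{proof}
Index the list by the phantoms and the members of $G$. At least $q$ entries are at most the output, and at least $q$ entries are at least the output.

\textbf{Strategyproofness.}
Suppose $x$ and $x'$ have outputs $z<z'$. Since $q+q>2q-1$, some entry is at most $z$ under $x$ and at least $z'$ under $x'$. Phantoms do not move, so this entry belongs to an agent. She satisfies~\eqref{eq:cross}, and strategyproofness follows as before.

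\textbf{Approximation Ratio.}
We have $\|\one_S\|\le w_{\max}$ for every $S$, with equality if $S$ meets $G$. So every set that meets $G$ is heavy. As there are only $q-1$ phantoms, both $\{i:x_i\le z\}$ and $\{i:x_i\ge z\}$ meet $G$. Hence the set $A$ in the proof of Theorem~\ref{thm:main} is heavy, and~\eqref{eq:chain} applies. Proposition~\ref{prop:lower} shows that the ratio is exactly $2$.
\end{proof}

\section{Conclusion and Discussion}

Both single-facility guarantees of Guo and Zhou have the same explanation. On either side of the output, the agents on that side, together with those at the output, weigh at least as much as all the others, when weight is measured by the objective itself. The triangle inequality turns this into the factor $2$. That factor is optimal among deterministic strategyproof mechanisms in the worst case over groups and weights, but not for each fixed choice: with a single group under wTGC, the median is exact. A natural next question is the best ratio for a given group structure, or for a given monotone norm.

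\end{document}
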